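\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\def\of{\overline{f}}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}

\title{Knowing when to stop:\\ the last MLMC correction bounds the bias in EVPPI estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilevel Monte Carlo (MLMC) codes choose their finest level by extrapolating from the last correction, which is a heuristic. We ask whether it can be trusted for the antithetic estimator of the expected value of partial perfect information (EVPPI) due to Giles and Goda, and show that it can, up to an explicit remainder. Suppose that there are $|D|$ decisions and that the sampling noise in the differences between their payoffs is bounded by $R$. Then the bias left at level $\ell$ is at most $1+\sqrt2$ times the mean of the level $\ell$ correction, plus $83R\,2^{-\ell}\log|D|$. Nothing is assumed about ties, smoothness or covariances, and there is a version for all integrable payoffs. The factor $1+\sqrt2$ and the order of the remainder are both optimal. The bound yields an inexpensive convergence test with a guaranteed confidence level. Its proof rests on a sharp Gaussian approximation: replacing any number of independent summands, each of oscillation at most $R$, by Gaussian ones changes an expected maximum by at most $10R\log|D|$.
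\end{abstract}

\section{Introduction}

A funding body which is considering a medical study wants to know how much the results would improve a later choice of treatment. Let $D$ be the finite set of treatments and $f_d(X,Y)$ the net benefit of treatment $d$, where the study would reveal $X$ but not the independent variable $Y$. The value of the study is
\[
\mbox{EVPPI}=\EE\Big[\max_d \EE[f_d(X,Y)\,|\,X]\Big]-\max_d\EE[f_d(X,Y)].
\]
Replacing the inner expectation by a sample average inflates the first term. An analyst who uses too few inner samples therefore overvalues the study, and needs some way of telling when there are enough.

\citet{gg19} introduced an MLMC estimator for this problem, in which level $\ell$ uses $2^\ell$ inner samples and contributes an antithetic correction $Z_\ell$. They proved that a root-mean-square error $\eps$ costs $O(\eps^{-2})$ if near-ties between decisions are rare, and $O(\eps^{-2}(\log\eps)^2)$ in general. In their experiments the finest level $L$ is chosen by the algorithm of \citet{giles15}, which takes the remaining bias to be a small multiple of $\EE[Z_L]$. They use it even for two test cases which violate their assumptions, and they remark that the bias usually has an order between $1/2$ and $1$.

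The question we address is whether this is safe. Can the corrections become small while a large bias is still hidden on the finer levels? Our answer is that, when the noise is bounded by $R$, every model and every level satisfy
\begin{equation}\label{eq:intro}
0\ \le\ \mbox{bias at level $L$}\ \le\ (1+\sqrt2)\,\EE[Z_L]+83R\,2^{-L}\log|D|,
\end{equation}
and that a bias of the order of the last term really can be hidden.

Earlier analyses of the bias are mostly a priori. They give rates under conditions on near-ties \citep{gg19,hggt20}, expansions under smoothness conditions \citep{gj10}, or bounds in terms of variances \citep{vbm26}. Recent work on the minimax cost of nested expectations, for which see \citet{nguyen27} and the references there, concerns the best possible algorithm rather than the relation between levels for a given model. Adaptive MLMC methods fit a parametric model to the corrections \citep{giles15,chnst15}. A rigorous a posteriori bound is available from a different statistic, the gap between a high-biased and a low-biased estimator \citep{bg97,mmw99}. We show that the corrections already control this gap from both sides. In finite element terminology, (\ref{eq:intro}) is a saturation property, with a remainder which plays the role of the data oscillation in \citet{dn02}.

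If the inner averages were Gaussian, then (\ref{eq:intro}) would follow from convexity, with no remainder. A Gaussian approximation of the bias was proposed as a practical device by \citet{obtc10}. The difficulty is that the correction with $n$ inner samples is often only $O(n^{-1})$, so the approximation has to be this accurate. For two decisions the $L^1$ Berry--Esseen theorem suffices \citep{goldstein10}. For more, the bounds known to us are the following.
\begin{itemize}
\item Lindeberg's method with a smoothed maximum gives an error of order $(n^{-1}\log|D|)^{2/3}$ \citep{chatterjee05}. For linear forms in independent bounded variables, the exponent has been improved to $3/4$ \citep{sharma23}.
\item The Wasserstein bound of \citet{emz20} gives the order $n^{-1}|D|\sqrt{\log n}$.
\item The central limit theorems of \citet{cck23} lose only logarithmic factors, but need non-degeneracy of the covariance matrix. Without it, the rate of \citet{cckk22} loses a factor $n^{1/4}$. Degeneracy is natural here, since many decisions may depend on the same few parameters.
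\end{itemize}
We obtain the optimal order $n^{-1}\log|D|$ for every covariance matrix.

Section~\ref{sec:method} recalls the estimator and the convergence test. Section~\ref{sec:bias} proves the bias bound (Theorem~\ref{thm:main}) and the Gaussian approximation (Theorem~\ref{thm:gauss}). Section~\ref{sec:test} allows for the sampling error in the test, and the examples in Section~\ref{sec:cases} show that the bounds are sharp.

\section{MLMC method}\label{sec:method}

\subsection{The antithetic estimator}

Throughout, $|D|\ge2$, each $f_d(X,Y)$ is integrable, and logarithms are natural. We regard $f=(f_d)$ as a vector in $\RR^D$ and put $F=\EE[f(X,Y)\,|\,X]$. For $v\in\RR^D$ we write $\max v=\max_d v_d$ and $\osc v=\max v-\min v$. Note that $\osc$ is a seminorm.

Let $\of^{\,\ell}$ be the average of $f(X,Y^{(i)})$ over $2^\ell$ independent samples of $Y$, with a single sample of $X$. For $\ell\ge1$, let $\of^{(a)}$ and $\of^{(b)}$ be the averages over the two halves of these samples. The correction of \citet{gg19} is
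\[
Z_\ell=\tfrac12\big(\max\of^{(a)}+\max\of^{(b)}\big)-\max\of^{\,\ell},
\]
and one sample of it costs $2^\ell$ evaluations of $f$. Their estimator adds independent sample means of $Z_1,\dots,Z_L$. Its target is $\EE[\max f]-\EE[\max F]$, from which EVPPI is recovered by subtraction from the expected value of perfect information, $\EE[\max f]-\max\EE[f]$. The mean of the estimator falls short of its target by $B_L$, where
\[
B_\ell=\EE[\max\of^{\,\ell}]-\EE[\max F].
\]
The convexity of the maximum gives $Z_\ell\ge0$ and $B_\ell\ge0$, and clearly
\begin{equation}\label{eq:diff}
\EE[Z_\ell]=B_{\ell-1}-B_\ell .
\end{equation}

\subsection{The convergence test}

If $\EE[Z_\ell]$ were proportional to $2^{-\alpha\ell}$, then summing a geometric series would give
\begin{equation}\label{eq:heur}
B_L=\EE[Z_L]/(2^\alpha-1).
\end{equation}
The standard test stops adding levels when an estimate of the right-hand side is below the tolerance. The choice $\alpha=1/2$ gives the factor $1+\sqrt2$. For an arbitrary multilevel hierarchy no such test can be justified, because the levels beyond $L$ can be altered without changing the others. Here, however, one distribution generates all of the levels, and this ties them together.

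We will bound a quantity which is larger than the bias. Let $\hat d$ be a decision which maximises $\of^{\,\ell}$, with ties broken in any way, and define
\[
H_\ell=\EE\big[\of^{\,\ell}_{\hat d}-F_{\hat d}\big]=B_\ell+\EE\big[\max F-F_{\hat d}\big].
\]
This is the gap between the high-biased and low-biased estimators mentioned in the introduction. It is the sum of the bias and the expected loss from acting on $\hat d$.

\section{MLMC bias analysis}\label{sec:bias}

We measure the size of the inner noise by $W=\osc\big(f(X,Y)-F\big)$. The results take their simplest form under the following assumption.

\begin{assumption}\label{ass:R}
There is a constant $R>0$ such that $W\le R$ almost surely.\\
Comment: if all payoffs lie in an interval of length $c$, then $R=2c$ will do. No condition is placed on the distribution of $F$.
\end{assumption}

\begin{theorem}\label{thm:main}
For every decision model and every $\ell\ge1$,
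\begin{align}
B_\ell\ \le\ H_\ell&\ \le\ (1+\sqrt2)\,\EE[Z_\ell]+\lambda_\ell,\label{eq:upper}\\
H_{\ell-1}&\ \ge\ (2+\sqrt2)\,\EE[Z_\ell]-\lambda_\ell,\label{eq:lower}
\end{align}
where
\[
\lambda_\ell=\inf_{\tau>0}\Big\{165\,\tau\,2^{-\ell}\log|D|+12\,\EE[(W-\tau)_+]\Big\}.
\]
Under Assumption~\ref{ass:R}, both inequalities also hold with $\lambda_\ell=83R\,2^{-\ell}\log|D|$.
\end{theorem}

\noindent
{\it Comment: if $\|W\|_q=\EE[W^q]^{1/q}$ is finite for some $q>1$, then $\EE[(W-\tau)_+]\le\tau^{1-q}\|W\|_q^q$. The choice $\tau=\|W\|_q(2^{-\ell}\log|D|)^{-1/q}$ gives
\begin{equation}\label{eq:q}
\lambda_\ell\le177\,\|W\|_q\,\big(2^{-\ell}\log|D|\big)^{1-1/q}.
\end{equation}
When all moments are finite, as assumed by \citet{gg19}, the remainder is therefore $o(2^{-(1-\delta)\ell})$ for every $\delta>0$.}

\medskip
Theorem~\ref{thm:main} will be deduced from the next result, whose summands need not be identically distributed.

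\begin{theorem}\label{thm:gauss}
Let $\xi_1,\dots,\xi_n$ be independent, centred, square-integrable random vectors in $\RR^D$ with $\osc\xi_k\le R$. Let $G_1,\dots,G_n$ be independent centred Gaussian vectors with the same covariance matrices. Then, for every $a\in\RR^D$,
\[
\bigg|\,\EE\Big[\max\Big(a+\sum_{k=1}^n\xi_k\Big)\Big]-\EE\Big[\max\Big(a+\sum_{k=1}^nG_k\Big)\Big]\bigg|\ \le\ 10R\log|D| .
\]
\end{theorem}

It may help to have an outline of the argument before the details.
\begin{itemize}
\item As in \citet{chatterjee05}, we smooth the maximum and exchange the summands one at a time.
\item The gradient of the smoothed maximum is a vector of decision probabilities. Each is log-concave, which bounds its Taylor remainder from above. The remainders sum to zero, so their total size is bounded too.
\item The error in one exchange is then at most a multiple of $RJ$, where $J$ is the Fisher information of the decision in the direction of the summand.
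\item A decision carries at most $\log|D|$ units of information, which suggests that these errors add up to $O(R\log|D|)$. To prove it, we let a second smoothed maximum absorb a small part of each summand.
\end{itemize}

We work with $R=1$, and define
\[
M(x)=5\log\sum_d e^{x_d/5},\qquad p_d(x)=\partial_dM(x)=e^{(x_d-M(x))/5},
\]
so that $\max x\le M(x)\le\max x+5\log|D|$. By a \emph{smoothed maximum} we mean a function $\phi(x)=\EE[M(x+\Gamma)]$, where $\Gamma$ is a centred Gaussian vector which may be degenerate or zero. Its gradient $\pi(x)=\EE[p(x+\Gamma)]$ is a probability vector with positive entries.

In the next three lemmas we fix such a $\phi$ and a point $y$. We abbreviate $\pi(y)$ to $\pi$, and define an inner product and a matrix $S$ by
\[
\langle u,v\rangle=\sum_d\pi_du_dv_d,\qquad \|v\|^2=\langle v,v\rangle,\qquad (Sv)_d=v\cdot\nabla\log\pi_d(y).
\]
Thus $\sum_d\pi_d(Sv)_d=0$, and the second derivative of $\phi$ at $y$ in the direction $v$ is $\langle v,Sv\rangle$. We make repeated use of two elementary inequalities:
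\begin{align}
e^x-1-x&\le\tfrac35x^2&&\text{if }|x|\le\tfrac12,\label{eq:exp}\\
\Big|\sum_du_dv_d\Big|&\le(\osc v)\sum_d(u_d)_+&&\text{if }\sum_du_d=0.\label{eq:zero}
\end{align}

\begin{lemma}\label{lem:S}
We have $S=(I-Q)/5$, where $Q$ is a stochastic matrix which is self-adjoint for $\langle\cdot,\cdot\rangle$ and has eigenvalues in $[0,1]$. In particular $|(Sv)_d|\le\frac15\osc v$. Moreover, for all $v\in\RR^D$,
\begin{equation}\label{eq:tangent}
\pi_d(y+v)\le\pi_d\,e^{(Sv)_d}.
\end{equation}
\end{lemma}

\begin{proof}
Since $v\cdot\nabla p_d=\frac15p_d\,(v_d-p\cdot v)$, the formula holds with $Q_{de}=\EE[p_dp_e]/\pi_d$, where $p$ is evaluated at $y+\Gamma$. This matrix is stochastic, and $\langle u,Qv\rangle=\EE[(p\cdot u)(p\cdot v)]$. Hence it is self-adjoint, and $0\le\langle v,Qv\rangle\le\|v\|^2$ by Jensen's inequality.

The function $p_d$ is log-concave because $M$ is convex. Write $\Gamma=Ag$ with $g$ a standard Gaussian vector. Then $p_d(x+Ag)e^{-|g|^2/2}$ is log-concave in $(x,g)$. Integrating a log-concave function over some of its variables preserves log-concavity \citep{prekopa73}. So $\log\pi_d(x)$ is concave and lies below its tangent plane at $y$, which is (\ref{eq:tangent}).
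\end{proof}

Now let $\xi$ be a centred, square-integrable vector with $\osc\xi\le1$, and let $G$ be a centred Gaussian vector with the same covariance. Define
\[
w_d=\EE[(S\xi)_d^2]=\EE[(SG)_d^2]\le\tfrac1{25},\qquad J=\sum_d\pi_dw_d=\EE\big[\|S\xi\|^2\big].
\]
For $0\le t\le1$, the function $\phi^t(x)=\EE[\phi(x+\sqrt t\,G)]$ is again a smoothed maximum. Averaging (\ref{eq:tangent}) over $G$ shows that its gradient $\pi^t$ satisfies
\begin{equation}\label{eq:tangent2}
\pi^t_d(y+v)\le\pi_d\,e^{(Sv)_d+tw_d/2}\qquad\text{for all }v\in\RR^D.
\end{equation}

\begin{lemma}\label{lem:taylor}
If $\osc v\le5/2$, then
\begin{equation}\label{eq:taylor}
\big|\phi(y+v)-\phi(y)-\pi\cdot v-\tfrac12\langle v,Sv\rangle\big|\le\tfrac15(\osc v)\,\|Sv\|^2.
\end{equation}
In addition,
\begin{equation}\label{eq:heat}
\big|\phi^1(y)-\phi(y)-\tfrac12\EE[\langle\xi,S\xi\rangle]\big|\le\tfrac35J .
\end{equation}
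\end{lemma}

\begin{proof}
The expression inside the modulus in (\ref{eq:taylor}) is $\int_0^1v\cdot u(t)\,dt$, where
\[
u_d(t)=\pi_d(y+tv)-\pi_d\big(1+t(Sv)_d\big).
\]
These numbers sum to zero, and $u_d(t)\le\frac35t^2\pi_d(Sv)_d^2$ by (\ref{eq:tangent}) and (\ref{eq:exp}). Applying (\ref{eq:zero}) and integrating proves (\ref{eq:taylor}).

For the second bound, fix $t\in[0,1]$ and put
\[
q=\pi^t(y),\qquad s=S\xi,\qquad s'_d=\xi\cdot\nabla\log\pi^t_d(y).
\]
Lemma~\ref{lem:S}, applied to $\phi$ and to $\phi^t$, gives $|s_d|,|s'_d|\le1/5$. Since $G$ and $\xi$ have the same covariance, the heat equation reads
\[
\frac{d}{dt}\phi^t(y)=\tfrac12\,\EE\Big[\sum_d\xi_dq_ds'_d\Big].
\]
Both $\sum_dq_ds'_d$ and $\sum_d\pi_ds_d$ vanish, and $\pi_ds_d-q_ds'_d=(\pi_d-q_d)s_d+q_d(s_d-s'_d)$. Hence (\ref{eq:zero}) gives
\begin{equation}\label{eq:two}
\Big|\frac{d}{dt}\phi^t(y)-\tfrac12\EE[\langle\xi,S\xi\rangle]\Big|
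\le\tfrac1{10}\sum_d|\pi_d-q_d|+\tfrac12\,\EE\Big[\sum_dq_d(s_d-s'_d)_+\Big].
\end{equation}

Because $w_d\le1/25$, we have $e^{tw_d/2}\le1+0.51\,tw_d$. Taking $v=0$ in (\ref{eq:tangent2}) therefore shows that
\[
\sum_d|\pi_d-q_d|=2\sum_d(q_d-\pi_d)_+\le1.02\,tJ .
\]
For the other sum, Lemma~\ref{lem:S} applied to $\phi^t$ gives $\pi^t_d(y+\xi)\le q_de^{s'_d}$. Together with $q_d\le\pi_de^{tw_d/2}$, this yields
\[
q_d\big(e^{s_d}-e^{s'_d}\big)\le\pi_de^{s_d+tw_d/2}-\pi^t_d(y+\xi).
\]
The right-hand side is non-negative by (\ref{eq:tangent2}), and $(s_d-s'_d)_+\le e^{1/5}(e^{s_d}-e^{s'_d})_+$. We sum over $d$, and use $\sum_d\pi^t_d(y+\xi)=1$ and $\EE[e^{s_d}]\le1+0.6\,w_d$, to obtain
\begin{align*}
\EE\Big[\sum_dq_d(s_d-s'_d)_+\Big]
&\le e^{1/5}\sum_d\pi_d\big((1+0.6\,w_d)(1+0.51\,tw_d)-1\big)\\
&\le(0.74+0.64\,t)J .
\end{align*}
The right-hand side of (\ref{eq:two}) is thus at most $(0.37+0.43\,t)J$. Its integral over $[0,1]$ is at most $\frac35J$.
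\end{proof}

The errors in Lemma~\ref{lem:taylor} can have either sign. The next lemma shows that a slight shrinking or stretching of the summand outweighs them, even after the change has been paid for in a second copy of $M$.

\begin{lemma}\label{lem:step}
Let $\theta=\frac32S\xi$, and suppose that $b\in\RR^D$ satisfies $\sum_d|p_d(b)-\pi^1_d(y)|\le\delta$. Then
\begin{align*}
\EE\big[\phi(y+\xi-\theta)+M(b+\theta)\big]&\le\phi^1(y)+M(b)+\delta,\\
\EE\big[\phi(y+\xi+\theta)-M(b+\theta)\big]&\ge\phi^1(y)-M(b)-\delta.
\end{align*}
\end{lemma}

\begin{proof}
The vector $\theta$ is centred and $|\theta_d|\le0.3$. Since
\[
M(b+\theta)-M(b)=5\log\sum_dp_d(b)e^{\theta_d/5}\le5\sum_dp_d(b)\big(e^{\theta_d/5}-1\big),
\]
and $\pi^1_d(y)\le e^{1/50}\pi_d$ by (\ref{eq:tangent2}), inequality (\ref{eq:exp}) gives
\begin{equation}\label{eq:price}
\EE[M(b+\theta)]-M(b)\le0.27\sum_dp_d(b)w_d\le0.28J+\delta .
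\end{equation}

Let $v^\pm=\xi\pm\theta$, which are centred. By Lemma~\ref{lem:S}, $v^-=0.7\xi+0.3Q\xi$ and $v^+=1.3\xi-0.3Q\xi$. The matrix $Q$ commutes with $S$ and increases neither $\osc$ nor $\|\cdot\|$. Therefore
\[
\osc v^-\le1,\quad\|Sv^-\|\le\|S\xi\|,\qquad\osc v^+\le1.6,\quad\|Sv^+\|\le1.3\,\|S\xi\|.
\]
The expected error in (\ref{eq:taylor}) is then at most $0.2J$ for $v^-$ and at most $0.55J$ for $v^+$. The quadratic terms are
\[
\tfrac12\langle v^\pm,Sv^\pm\rangle=\tfrac12\langle\xi,S\xi\rangle\pm\tfrac32\|S\xi\|^2+\tfrac98\langle S\xi,S^2\xi\rangle,
\]
and the last term lies between $0$ and $0.225\,\|S\xi\|^2$. Combining these facts with (\ref{eq:heat}), we find
\begin{align*}
\EE[\phi(y+v^-)]-\phi^1(y)&\le(-1.5+0.225+0.2+0.6)J=-0.475J,\\
\EE[\phi(y+v^+)]-\phi^1(y)&\ge(1.5-0.55-0.6)J=0.35J .
\end{align*}
Both margins cover the term $0.28J$ in (\ref{eq:price}).
\end{proof}

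\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By scaling we may take $R=1$. For $0\le k\le n$ let $\phi_k(x)=\EE[M(x+G_1+\dots+G_k)]$, and define the Lipschitz functions
\[
U^+_k(x)=\inf_{b\in\RR^D}\big\{\phi_k(x-b)+M(b)\big\},\qquad
U^-_k(x)=\sup_{b\in\RR^D}\big\{\phi_k(x+b)-M(b)\big\}.
\]
For all $x$ and $b$ we have $\phi_k(x+b)-\phi_k(x)\le\max b\le M(b)$. This inequality and the choice $b=0$ show that
\begin{equation}\label{eq:sandwich}
\phi_k-5\log|D|\ \le\ U^-_k\ \le\ \phi_k\ \le\ U^+_k\ \le\ \phi_k+5\log|D|.
\end{equation}
We claim that, for every $x$ and $k\ge1$,
\begin{equation}\label{eq:super}
\EE[U^+_{k-1}(x+\xi_k)]\le U^+_k(x),\qquad \EE[U^-_{k-1}(x+\xi_k)]\ge U^-_k(x).
\end{equation}

A continuously differentiable function which is bounded below has a minimising sequence along which its gradient tends to zero \citep{ekeland74}. Given $\delta>0$, we can therefore choose $b$ such that, with $y=x-b$,
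\[
\phi_k(y)+M(b)\le U^+_k(x)+\delta,\qquad\sum_d|p_d(b)-\partial_d\phi_k(y)|\le\delta .
\]
Apply Lemma~\ref{lem:step} at $y$ with $\phi=\phi_{k-1}$ and $\xi=\xi_k$, so that $\phi^1=\phi_k$. Using $b+\theta$ as a candidate in the infimum which defines $U^+_{k-1}(x+\xi_k)$ gives
\[
\EE[U^+_{k-1}(x+\xi_k)]\le\EE\big[\phi_{k-1}(y+\xi_k-\theta)+M(b+\theta)\big]\le U^+_k(x)+2\delta .
\]
For the other inequality, choose $b$ such that $y=x+b$ satisfies $\phi_k(y)-M(b)\ge U^-_k(x)-\delta$ and the same gradient condition. Then
\[
\EE[U^-_{k-1}(x+\xi_k)]\ge\EE\big[\phi_{k-1}(y+\xi_k+\theta)-M(b+\theta)\big]\ge U^-_k(x)-2\delta .
\]
Letting $\delta\to0$ proves (\ref{eq:super}).

Put $T=a+\sum_k\xi_k$. We integrate out $\xi_1,\dots,\xi_n$ in turn using (\ref{eq:super}). Since $U_0^-\le M\le U_0^+$, this gives
\[
U^-_n(a)\le\EE[U_0^-(T)]\le\EE[M(T)]\le\EE[U_0^+(T)]\le U^+_n(a).
\]
By (\ref{eq:sandwich}), $\EE[M(T)]$ and $\phi_n(a)$ differ by at most $5\log|D|$. Replacing $M$ by the maximum lowers each of them by an amount between $0$ and $5\log|D|$, and the theorem follows.
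\end{proof}

\begin{remark}
For a finite set $D\subset[-1,1]^n$, take $(\xi_k)_d=\sigma_kd_k$ with independent random signs $\sigma_k$. Theorem~\ref{thm:gauss} then says that the Rademacher and Gaussian widths of $D$ differ by at most $20\log|D|$, whatever the value of $n$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\xi=f(X,Y)-F$ and $\overline\xi{}^\ell=\of^{\,\ell}-F$. For $c>0$ define
\[
A_\ell(c)=\EE\big[\max(F+c\,\overline\xi{}^\ell)\big].
\]
Then $\EE[Z_\ell]=A_{\ell-1}(1)-A_\ell(1)$. Evaluating the vector at the decision $\hat d$ gives
\begin{equation}\label{eq:sub}
A_\ell(c)\ge A_\ell(1)+(c-1)H_\ell .
\end{equation}
Suppose that $\mu_\ell$ is a number such that
\begin{equation}\label{eq:scale}
\big|A_\ell(\sqrt2\,c)-A_{\ell-1}(c)\big|\le c\,\mu_\ell\qquad\text{for all }c>0.
\end{equation}
Taking $c=1$ in (\ref{eq:scale}) and using (\ref{eq:sub}) on level $\ell$, we obtain
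\[
(\sqrt2-1)H_\ell\le A_\ell(\sqrt2)-A_\ell(1)\le\EE[Z_\ell]+\mu_\ell .
\]
Taking $c=2^{-1/2}$ and using (\ref{eq:sub}) on level $\ell-1$, we obtain
\[
(1-2^{-1/2})H_{\ell-1}\ge A_{\ell-1}(1)-A_{\ell-1}(2^{-1/2})\ge\EE[Z_\ell]-2^{-1/2}\mu_\ell .
\]
These are (\ref{eq:upper}) and (\ref{eq:lower}) with the remainder $(1+\sqrt2)\mu_\ell$. It remains to find $\mu_\ell$.

Subtracting one fixed component of $\xi$ from all of its components changes neither $W$ nor $A_\ell(c)$, so we may assume that $|\xi_d|\le W$ for all $d$. Suppose first that Assumption~\ref{ass:R} holds. Conditionally on $X$, the vectors $\sqrt2\,c\,\overline\xi{}^\ell$ and $c\,\overline\xi{}^{\ell-1}$ have the same covariance. They are sums of independent centred vectors with oscillations at most $\sqrt2\,cR\,2^{-\ell}$ and $2cR\,2^{-\ell}$, respectively. Two applications of Theorem~\ref{thm:gauss} with $a=F$, followed by an expectation over $X$, give (\ref{eq:scale}) with
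\[
\mu_\ell=10(2+\sqrt2)R\,2^{-\ell}\log|D|.
\]
Since $10(1+\sqrt2)(2+\sqrt2)<83$, this settles the bounded case.

In general, fix $\tau>0$, and let $\xi'$ be $\xi\min(1,\tau/W)$ minus its conditional mean given $X$. Then $\osc\xi'\le2\tau$. The difference $\xi-\xi'$ is centred, and
\[
\EE[\osc(\xi-\xi')]\le2\,\EE[(W-\tau)_+].
\]
The same bound holds for its sample averages. Adding a centred random vector $\zeta$ changes an expected maximum by an amount between $\EE[\min\zeta]\le0$ and $\EE[\max\zeta]\ge0$, and so by at most $\EE[\osc\zeta]$ in modulus. Hence replacing $\xi$ by $\xi'$ changes $A_\ell(c)$ by at most $2c\,\EE[(W-\tau)_+]$. The bounded case, applied to $\xi'$, now gives (\ref{eq:scale}) with
\[
\mu_\ell=20(2+\sqrt2)\,\tau\,2^{-\ell}\log|D|+2(1+\sqrt2)\,\EE[(W-\tau)_+].
\]
Multiplying by $1+\sqrt2$ and taking the infimum over $\tau$ completes the proof.
\end{proof}

The same approximation describes the whole convergence curve.

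\begin{theorem}\label{thm:shape}
Under Assumption~\ref{ass:R}, there is a convex non-decreasing function $\Phi$ on $[0,1]$, with $\Phi(0)=0$, such that
\[
\big|B_\ell-\Phi(2^{-\ell/2})\big|\le10R\,2^{-\ell}\log|D|\qquad\text{for all }\ell\ge0.
\]
Consequently, for all $\ell\ge1$ and $j\ge0$,
\[
\EE[Z_{\ell+j}]\le2^{-j/2}\big(\EE[Z_\ell]+60R\,2^{-\ell}\log|D|\big).
\]
\end{theorem}

\begin{proof}
Normalise $\xi$ as in the previous proof. Given $X$, let $G$ be a centred Gaussian vector with the conditional covariance of $\xi$, and put
\[
\Phi(\sigma)=\EE[\max(F+\sigma G)-\max F].
\]
This function is convex, non-negative and zero at the origin, so it is non-decreasing. The first bound is Theorem~\ref{thm:gauss}, applied conditionally on $X$.

Let $z_\ell=\Phi(2^{-(\ell-1)/2})-\Phi(2^{-\ell/2})$. By (\ref{eq:diff}), $|\EE[Z_\ell]-z_\ell|\le30R\,2^{-\ell}\log|D|$. Comparing the slopes of two chords of $\Phi$ gives $z_{\ell+j}\le2^{-j/2}z_\ell$, and the second bound follows.
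\end{proof}

Thus an order of at least $1/2$ is more than an asymptotic statement. It holds from any level onwards, starting from the correction on that level, up to the remainder.

\section{A guaranteed convergence test}\label{sec:test}

In practice $\EE[Z_\ell]$ has to be estimated. This needs some care, because \citet{gg19} observed that the fine corrections are dominated by rare samples. Non-negativity provides the control which is needed. In this section Assumption~\ref{ass:R} holds with $R$ known, and
\[
t_\ell=2R\sqrt{2^{-\ell}\log(2^\ell|D|)} .
\]

\begin{lemma}\label{lem:var}
For all $\ell\ge1$, we have $\EE[Z_\ell^2]\le t_\ell\,\EE[Z_\ell]+R^24^{-\ell}$.
\end{lemma}

\begin{proof}
Let $d$ maximise $\of^{(a)}$ and let $e$ maximise $\of^{(b)}$. Since $\max\of^{\,\ell}\ge\of^{\,\ell}_d$,
\[
0\le Z_\ell\le\tfrac12\big(\of^{(b)}_e-\of^{(b)}_d\big)\le\tfrac12\osc\big(\of^{(b)}-\of^{(a)}\big)\le R.
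\]
Given $X$, the difference between two fixed components of $\frac12(\of^{(b)}-\of^{(a)})$ is an average of $2^\ell$ independent centred terms in $[-R,R]$. Hoeffding's inequality and a union bound over pairs give
\[
\PP(Z_\ell>t_\ell)\le|D|^2\exp\big(-2^\ell t_\ell^2/(2R^2)\big)=4^{-\ell}.
\]
Finally, $Z_\ell^2\le t_\ell Z_\ell+R^2\mathbf 1_{\{Z_\ell>t_\ell\}}$.
\end{proof}

Given a tolerance $\eps>0$ and a failure probability $\delta\in(0,1)$, the test is as follows.
\begin{enumerate}
\item Start at the first level $\ell_0\ge1$ for which $83R\,2^{-\ell_0}\log|D|\le\eps/2$.
\item On level $\ell$, compute the mean $\hat Z_\ell$ of $N_\ell=\lceil42\,t_\ell\,\eps^{-1}\log(\ell(\ell+1)/\delta)\rceil$ new samples of $Z_\ell$.
\item If $\hat Z_\ell\le\eps/10$, return $L=\ell$. Otherwise repeat on level $\ell+1$.
\end{enumerate}

\begin{theorem}\label{thm:test}
For every model satisfying Assumption~\ref{ass:R}, the test stops almost surely, and with probability at least $1-\delta$ it returns a level with $B_L\le H_L\le\eps$. If $B_\ell=O(2^{-\alpha\ell})$ for some $\alpha\in[1/2,1]$, then, for fixed $\delta$ and as $\eps\to0$, we have $\EE[2^L]=O(\eps^{-1/\alpha})$ and the expected cost of the test is $O(\eps^{-1-1/(2\alpha)}|\log\eps|)$.
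\end{theorem}

\begin{proof}
Let $\ell\ge\ell_0$ and $z=\EE[Z_\ell]$. If $z\le\eps/5$, then $H_\ell\le\eps$ by Theorem~\ref{thm:main}. If $z>\eps/5$, then $R\,2^{-\ell}\le\eps/115\le z/23$. As also $R\,2^{-\ell}\le t_\ell$, Lemma~\ref{lem:var} gives $\EE[Z_\ell^2]\le\frac{24}{23}t_\ell z$. Because $Z_\ell\ge0$, we have $\EE[e^{-sZ_\ell}]\le\exp(-sz+\frac12s^2\EE[Z_\ell^2])$ for all $s\ge0$. Chernoff's bound then gives
\[
\PP(\hat Z_\ell\le z/2)\le\exp\Big(-\frac{N_\ell z^2}{8\,\EE[Z_\ell^2]}\Big)\le\exp\Big(-\frac{N_\ell\,\eps}{42\,t_\ell}\Big)\le\frac{\delta}{\ell(\ell+1)} .
\]
Summing over $\ell$, the probability of stopping on any level with $z>\eps/5$ is at most $\delta$.

The hypothesis on $B_\ell$ always holds with $\alpha=1/2$, by Theorem~\ref{thm:shape}. Let $\ell_*$ be the first level $\ell\ge\ell_0$ with $B_{\ell-1}\le\eps/40$, so that $2^{\ell_*}=O(\eps^{-1/\alpha})$. By (\ref{eq:diff}), $\EE[Z_\ell]\le\eps/40$ for all $\ell\ge\ell_*$. Markov's inequality shows that level $\ell_*+j$ is reached with probability at most $4^{-j}$. So the test stops, and $\EE[2^L]\le2^{\ell_*+1}$. Level $\ell$ costs $2^\ell N_\ell=O(2^\ell+\eps^{-1}\ell\,2^{\ell/2})$, and hence the expected total cost is $O(2^{\ell_*}+\eps^{-1}\ell_*2^{\ell_*/2})$. This is of the stated order because $1/\alpha\le1+1/(2\alpha)$.
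\end{proof}

The test does not need to know $\alpha$. Its cost is $o(\eps^{-2})$ whenever $\alpha>1/2$. Even for $\alpha=1/2$, it is below the general bound $O(\eps^{-2}(\log\eps)^2)$ for the MLMC calculation which follows it.

\section{Test cases}\label{sec:cases}

The three models in this section are treated analytically.

\subsection{Tied decisions}

Let $f_1=0$ and $f_2=Y$, with $Y$ standard normal. This is the third test case of \citet{gg19}, restricted to the region in which the decisions are tied. Here $H_\ell=B_\ell=2^{-\ell/2}/\sqrt{2\pi}$, and so
\[
B_\ell=(1+\sqrt2)\,\EE[Z_\ell],\qquad H_{\ell-1}=(2+\sqrt2)\,\EE[Z_\ell].
\]
Since $\lambda_\ell=o(2^{-\ell/2})$ by (\ref{eq:q}), neither factor in Theorem~\ref{thm:main} can be improved. If $Y$ is a random sign instead, then by Theorem~\ref{thm:gauss} the same identities hold up to $O(2^{-\ell})$. The factors are therefore optimal for bounded payoffs too.

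\subsection{Arbitrary convergence curves}

Let $\Phi$ be any convex, non-decreasing, $1$-Lipschitz function on $[0,1]$ with $\Phi(0)=0$. Its right derivative agrees on $[0,1)$ with the distribution function of a random variable $X\in[0,1]$, and then $\Phi(\sigma)=\EE[(\sigma-X)_+]$. Let $Y_1,\dots,Y_m$ be independent standard normal variables, with $m\ge2$, and put $\nu_m=\EE[\max_dY_d]$. Consider the model
\[
f_0=0,\qquad f_d=Y_d/\nu_m-X\quad(1\le d\le m).
\]
Its bias is $B_\ell=\EE[(2^{-\ell/2}\max_dY_d/\nu_m-X)_+]$. The variance of $\max_dY_d$ is at most $1$ by the Gaussian Poincar\'e inequality. Hence
\[
\big|B_\ell-\Phi(2^{-\ell/2})\big|\le2^{-\ell/2}/\nu_m ,
\]
and $\nu_m\to\infty$ as $m\to\infty$. So, when the number of decisions is unrestricted, the shape found in Theorem~\ref{thm:shape} cannot be narrowed further.

In particular, take $\Phi$ to be linear between the points $2^{-\ell/2}$, with increments proportional to $2^{-\ell}$ on levels $1,\dots,L$, and continue its last segment to the origin. In the limit $m\to\infty$ the corrections halve exactly on these levels, and yet $B_L=(1+\sqrt2)\,\EE[Z_L]$. Fitting $\alpha$ to the observed levels thus cannot justify a value above $1/2$ in (\ref{eq:heur}).

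\subsection{Rare adverse events}

Finally, a bias of the order of (\ref{eq:q}) can be hidden from all of the computed levels at once.

\begin{theorem}\label{thm:sharp}
Let $C>0$, $q\in(1,\infty]$, $|D|\ge2$ and $L\ge1$, with $2^L\ge\log|D|$. There is a model with $\|W\|_q=1$ for which
\[
B_L\ \ge\ C\sum_{\ell=1}^L\EE[Z_\ell]+\frac{1}{32(C+1)}\big(2^{-L}\log|D|\big)^{1-1/q}.
\]
\end{theorem}

\begin{proof}
Put $m=\lfloor|D|/2\rfloor$, $\kappa=1/(4(C+1))$ and $\rho=2^{-L}\log(1+\kappa m)$. Since $(1+m)^\kappa\le1+\kappa m\le|D|\le(1+m)^2$,
\[
\tfrac12\kappa\,2^{-L}\log|D|\le\rho\le1 .
\]
Let $Y$ consist of a Bernoulli variable $\chi$ with mean $\rho$, which indicates an adverse event, and fair bits $\eta_1,\dots,\eta_m$, all independent. Set $\eta_{m+d}=1-\eta_d$ and $R=\rho^{-1/q}$, and define
\[
f_d=-R\,\chi\,\eta_d\qquad(1\le d\le2m).
\]
If $|D|$ is odd, duplicate one decision. Every $F_d$ equals $-R\rho/2$ and $W=R\chi$, so $\|W\|_q=1$.

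Let $K$ be the number of adverse events among $n=2^L$ samples. Then $\max\of^{\,L}\ge-RK/n$, and $\max\of^{\,L}=0$ if one of $\eta_1,\dots,\eta_m$ is constant over those events. Given $K\ge1$, the probability that none of them is constant is
\[
(1-2^{1-K})^m\le(2^{K-1}-1)/m,
\]
where we have used $mx(1-x)^{m-1}\le1$ for $0\le x\le1$. Since $K$ is binomial,
\[
\EE\big[K(2^{K-1}-1)\big]=n\rho\big((1+\rho)^{n-1}-1\big)\le n\rho\,\kappa m .
\]
It follows that $\EE[\max\of^{\,L}]\ge-\kappa R\rho$, and so $B_L\ge(\frac12-\kappa)R\rho$. The payoffs are non-positive, so $B_0\le R\rho/2$, and (\ref{eq:diff}) gives $\sum_{\ell\le L}\EE[Z_\ell]\le\kappa R\rho$. Therefore
\[
B_L-C\sum_{\ell=1}^L\EE[Z_\ell]\ge\tfrac14R\rho=\tfrac14\rho^{1-1/q},
\]
and the lower bound on $\rho$ completes the proof.
\end{proof}

The remainder in Theorem~\ref{thm:main} therefore has the right order in both $\ell$ and $|D|$, and a larger multiple of the corrections cannot replace it. Since it was derived from Theorem~\ref{thm:gauss}, the case $q=\infty$ shows that the order $R\log|D|$ in that theorem is optimal as well.

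\section{Conclusions}

For the antithetic EVPPI estimator, extrapolation from the last correction with order $1/2$ gives a valid upper bound on the bias, provided that enough levels are used to resolve rare events. For bounded payoffs and a tolerance $\eps$, this means that the number of inner samples must be at least of order $R\,\eps^{-1}\log|D|$. Neither the order $1/2$ nor this requirement can be relaxed. The same bound covers the loss from acting on the simulated decision, and it can be checked from samples with any prescribed confidence.

Several matters are left for further work:
\begin{itemize}
\item the constants $10$ and $83$, which we have not optimised, and the practical performance of the test in Section~\ref{sec:test}, which we have not studied numerically;
\item inner samples produced by a Markov chain or a quasi-random sequence, to which our exchange of independent summands does not apply;
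\item continuous sets of decisions, for which $\log|D|$ would have to be replaced by a suitable measure of complexity.
\end{itemize}

\end{document}
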